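# Explanations Across AI Supply Chains: Optimal Error and a Doubled Depth Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

When several vendors contribute models to one AI product, its explanations must be assembled from their noisy reports. Hopkins et al. (2025) bound the error of one assembly method, the chain rule, on linear supply chains, and their bound is exponential in the depth. We study the error of the best possible method, through two case studies. In the first, we find the exact asymptotic minimax error on every fixed acyclic supply chain with wide intermediate outputs. There, no method improves on the chain rule. In the second, we let the depth grow, and the chain rule stops being optimal. We give a new rule whose error tends to zero at depths where the chain rule's error diverges. For small noise, it handles chains twice as deep as the chain rule does, and we prove that no rule goes deeper.

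## 1 Introduction

An automated decision often passes through the models of several companies. The last company may owe the affected person an explanation, although it can inspect only its own model.

Take a lender that buys document embeddings from one vendor and a risk profile, computed from those embeddings, from another. Each vendor estimates how its output responds to its input. The lender can multiply these estimates together, but the errors then compound. A regulator who sees the poor result needs to know whether the reports were too noisy or were combined badly.

Hopkins et al. [10] formalize this setting and bound the error of multiplication on a linear chain. Their theorem leaves the regulator's question open, since it concerns a single way of using the reports.

**Our contributions.** Let $d$ be the depth, $n$ the dimension of the intermediate outputs, and $\sigma^2$ the noise variance of each reported entry. Put $s=n\sigma^2$. Let $N$ be $n$ divided by the larger of the input and output dimensions. After reviewing earlier work in Section 2 and giving the model in Section 3, we strengthen Theorem 1 of [10] in three ways, summarized here for Jacobians of norm at most one.

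- Section 4 passes from linear chains to all acyclic graphs, and from the chain rule to all rules. We obtain the minimax error with its exact constant as $n\to\infty$ (Theorem 1).
- Section 5.2 treats the equal widths assumed in [10]. Rescaling divides their bound by $(1+s)^d$, and the result is optimal within a factor $2n/(n-1)$ (Theorem 2).
- Section 5.3 contains our main result. For large $N$ and small $s$, the chain rule fails at depth $(\log N)/s$, whereas the true limit is $2(\log N)/s$. An explicit message-passing rule reaches this limit. The rule goes strictly deeper than the chain rule at every noise level (Theorems 3 and 4).

## 2 Background and Related Work

We first recall the bound that we improve, then describe the work on which our arguments build.

### 2.1 Error Growth Under the Chain Rule

Hopkins et al. [10] consider locally linear explanations in the small-radius limit, where they are treated as Jacobians. Each squared operator norm is at most $C_1$, and each upstream explanation has squared Frobenius norm at most $C_2$. If every model has $n$ outputs, their Theorem 1 bounds the chain rule's mean squared error by

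$$C_3^{d-1}e_d+C_4\sum_{\tau=0}^{d-2}C_3^\tau,\qquad C_3=C_1+s,\quad C_4=C_2s,$$

where $e_d$ is the error of the most upstream report. With $\rho$ input features and $C_1=1$, the second constraint holds automatically for $C_2=\rho$. The bound then reads

$$\rho\big((1+s)^d-1\big),\tag{1}$$

and identity Jacobians attain it. Throughout, we impose only the operator norm constraint.

### 2.2 Related Work

Recent studies map AI supply chains [4] and discuss how to audit them [15]. Chen, Lundberg and Lee [6] propagate Shapley values through separately owned models. To our knowledge, the minimax error in the model of [10] has not been determined.

Statistically, we estimate a polynomial of a Gaussian mean. Koltchinskii and Zhilova [12] prove local minimax bounds for smooth functionals in terms of the first derivative. These are sharp when the noise has small norm. For a chain, the first derivative accounts only for the term $ds$ in $(1+s)^d-1$. Theorem 1 shows that the higher-order terms are also unavoidable.

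When all Jacobians are known to be orthogonal, the problem is group synchronization. Abbe et al. [1] project observations onto the orthogonal group, multiply along paths, and compute second moments from path intersections. Theorem 1(a) is a calculation of the same kind. Projection discards singular values, so it does not solve our problem for general Jacobians.

Our lower bound for deep chains adapts the strong data processing inequality of Klartag and Ordentlich [11], using the convolution argument for log-Sobolev inequalities [5]. Our rule combines a Newton–Schulz step [3] with classical Blaschke-product interpolation [16]. Analytic continuation has also been used to control bias in population recovery [13, 17].

## 3 Explanations As Sums Over Paths

### 3.1 Model

Let $G$ be a directed acyclic graph with an input node and an output node. A *path* runs from the input to the output, and every edge lies on some path. The input has dimension $\rho$, the output has dimension $k$, and all other nodes have dimension $n\ge\max(k,\rho,2)$.

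For an edge $e$ from $v$ to $w$, let $A_e$ be the Jacobian of $w$'s model with respect to the value received from $v$. The end-to-end explanation is

$$J(A)=\sum_{\text{paths }p}A_{e_1}\cdots A_{e_{|p|}}\in\mathbb R^{k\times\rho},$$

with edges listed from downstream to upstream. The reports are $Y_e=A_e+\Delta_e$. Unless stated otherwise, all noise entries are independent $\mathcal N(0,\sigma^2)$, with $\sigma^2=s/n>0$ known. Gaussian noise is permitted in [10], so our lower bounds also hold over their wider class of noise laws. We write $\|\cdot\|$ for the operator norm.

**Definition 1 (Combination rule).** A combination rule is a measurable function $\hat J$ of all the reports. Its error is
$$\operatorname{err}(\hat J,A)=\mathbb E\|\hat J(Y)-J(A)\|_F^2.$$
The *chain rule* is $\hat J(Y)=J(Y)$, and we denote its error by $\mathcal V(A)$.

By convexity, a randomized rule can be replaced by its average without increasing the error.

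### 3.2 Examples

**Example 1.** A *linear chain* of depth $d\ge2$ has a single path, so $J(A)=A_1\cdots A_d$.

**Example 2.** Suppose a developer uses $b$ suppliers. If their pipelines are separate, $G$ consists of $b$ edge-disjoint paths. If they build on a common base pipeline, all $b$ paths share their upstream edges.

## 4 Case Study 1: Wide Supply Chains of Any Shape

We first ask whether a developer with unlimited computation can avoid the compounding of errors on a given graph.

### 4.1 Problem Setup

Fix $G$, $k$, $\rho$, $s$ and a norm bound $L>0$, and let $n$ grow. This describes vendors who exchange large embeddings, while the explanation concerns a few features and scores. Define

$$\Lambda=\sum_{\text{paths }p,p'}L^{|p|+|p'|}\Big((1+s/L^2)^{|p\cap p'|}-1\Big),$$

where $|p\cap p'|$ counts shared edges.

### 4.2 No Rule Avoids Compounding on a Fixed Graph

**Theorem 1.**

*(a) For every $n$, and any independent centered noise entries of variance $\sigma^2$,*
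$$\max_{\|A_e\|\le L}\mathcal V(A)=\frac{k\rho}{n}\Lambda.$$

*(b) Let $A^0=A^0(n)$ have uniformly bounded operator norms. For every $r>0$,*
$$\inf_{\hat J}\ \sup_{\|A_e-A_e^0\|\le r}\operatorname{err}(\hat J,A)\ \ge\ \mathcal V(A^0)-o(1/n).$$

*(c) Consequently,*
$$\lim_{n\to\infty}\ n\inf_{\hat J}\sup_{\|A_e\|\le L}\operatorname{err}(\hat J,A)=k\rho\,\Lambda.$$

Appendix A contains the proof. For a linear chain with $C_1=L^2$, we have $\Lambda=C_3^d-C_1^d$. Thus **the exponential factor in [10] is unavoidable in this regime, with exactly the same base.** Part (b) shows that the obstruction is present near every bounded sequence of supply chains.

The formula also measures the cost of shared ancestors. In Example 2 with $L=1$, separate pipelines of depth $d$ give $\Lambda=b((1+s)^d-1)$. A common base of depth $d$ gives at least $b$ times as much.

## 5 Case Study 2: Deep Supply Chains

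Theorem 1 holds the graph fixed. We now allow the depth to grow with the other parameters, and find that better rules exist.

### 5.1 Problem Setup

Consider a linear chain with $\|A_j\|\le1$. A general bound $L$ reduces to this case on replacing $s$ by $s/L^2$ and multiplying errors by $L^{2d}$. Put $m=\min(k,\rho)$ and $N=n/\max(k,\rho)$. Since $\|J(A)\|_F^2\le m$, we study the normalized minimax error

$$R^*=\frac1m\inf_{\hat J}\sup_{\|A_j\|\le1}\operatorname{err}(\hat J,A).$$

Ignoring the reports and answering zero gives normalized error $1$. Finally, set

$$\Phi(\lambda)=\frac{\lambda^d-1}{N+\lambda^d-1}.$$

### 5.2 Rescaling Is Nearly Optimal at Equal Widths

**Theorem 2.** *For all $n,k,\rho,d$ and $s$,*
$$\frac1{1400}\,\Phi(1+s/2)\le R^*\le\Phi(1+s).$$
*The right side is exactly the worst-case normalized error of the best constant multiple of the chain rule, for any noise allowed in Theorem 1(a). If $N=1$, then*
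$$\frac{n-1}{2n}\big(1-(1+s)^{-d}\big)\le R^*\le1-(1+s)^{-d}.$$

Appendices B and C contain the proof. The equal-width setting of [10] has $k=n$, so $N=1$. There, **dividing each report by $1+s$ divides the bound (1) by $(1+s)^d$, and no rule gains more than a further factor of $2n/(n-1)$.** The rescaling is elementary, and the content of the theorem lies in its lower bounds.

For large $N$, the two bounds have different bases. We show next that, for small noise, the base $1+s/2$ determines the depth limit.

### 5.3 Extrapolation Doubles the Depth That Can Be Explained

For an $n\times n$ report $Y$, define the debiased Newton–Schulz step

$$F_z(Y)=Y+z\big(Y-YY^\top Y+(2n+1)\sigma^2Y\big).$$

For intuition, take $A=I$. To first order, this step preserves the skew-symmetric part of the noise and multiplies the symmetric part by $1-2z$. It therefore removes about half of the variance when $z$ is near $1/2$. However, it also distorts the true singular values. We correct the distortion by running the chain at several values of $z$ and extrapolating to $z=0$.

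Pad $Y_1$ and $Y_d$ to size $n\times n$ with fresh $\mathcal N(0,\sigma^2)$ entries. This corresponds to padding $A_1$ and $A_d$ with zeros. Let $E_k$ consist of the first $k$ columns of $I_n$, and put

$$z_s=\frac1{2+18s+6s^2}.$$

**Definition 2 (Extrapolated chain rule).** Given $K\ge1$ and $\eta\in(0,1/2)$, let

$$w_i=1-\eta-\frac{\eta i}{K},\qquad \gamma_i=(1-w_i^2)\prod_{j\ne i}\frac{w_j(1-w_iw_j)}{w_j-w_i}\qquad(1\le i\le K).$$

The rule outputs
$$\hat J_{K,\eta}=\sum_{i=1}^K\gamma_i\,E_k^\top F_{w_iz_s}(Y_1)\cdots F_{w_iz_s}(Y_d)E_\rho.$$

Each vendor receives $K$ partial products, multiplies each by a function of its own report, and forwards them. No additional model queries are needed.

**Theorem 3.** *Let $\kappa_\eta=1+s-(1-2\eta)sz_s$. For all $n,k,\rho,d,s$ and all $A$ with $\|A_j\|\le1$,*
$$\frac1m\operatorname{err}(\hat J_{K,\eta},A)\le(1-\eta)^{2K}+12\Big(\frac{2e}{\eta}\Big)^{2K}\frac{\kappa_\eta^d-1}{N}.$$

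The first term does not depend on $d$. Hence the number of messages needed for a given bias does not grow with the depth. Together with our lower bound, this locates the depth limit.

**Theorem 4.** *Let $\kappa=1+s-sz_s$ and fix $\varepsilon\in(0,1)$. Consider any sequence of parameters with $N\to\infty$.*

*(a) If $d\le(1-\varepsilon)\log N/\log\kappa$, then $R^*\le15N^{-c}$, where $c=\varepsilon^3/(4\log(4e/\varepsilon))$.*

*(b) If $d\ge(1+\varepsilon)\log N/\log(1+s/2)$, then $R^*\to1$.*

*(c) If $d\ge(1+\varepsilon)\log N/\log(1+s)$, then the chain rule's worst-case normalized error diverges, and that of its best constant multiple tends to $1$.*

*In particular, if also $s\to0$, then $R^*\to0$ for $d\le(2-\varepsilon)(\log N)/s$, and $R^*\to1$ for $d\ge(2+\varepsilon)(\log N)/s$.*

Appendices D and E contain the proofs. In words, **for small noise, the same reports can explain a chain twice as deep as the chain rule can handle, and no deeper.** For example, at $d\approx1.5(\log N)/s$, the chain rule's worst-case normalized error is $N^{1/2+o(1)}$, while that of the extrapolated rule decays as a power of $N$.

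Since $\kappa<1+s$, the improvement is strict for every fixed $s>0$. The thresholds $\log N/\log\kappa$ and $\log N/\log(1+s/2)$ always differ by a factor below two. Their ratio tends to one both as $s\to0$ and as $s\to\infty$. Appendix F extends the small-noise guarantee beyond Gaussian reports.

## 6 Conclusion

Whether the chain rule wastes information depends on the regime. On a fixed wide graph it is asymptotically minimax. On a deep chain with accurate reports, it reaches only half of the attainable depth. For a regulator facing a chain with $d\gg\log N\gg1$, the largest tolerable variance per reported entry is $(2+o(1))(\log N)/(nd)$.

We have not determined the exact depth limit at a fixed intermediate noise level, or for growing graphs other than chains. Both questions remain open.

# Appendix

## A Proof of Theorem 1

We expand $J$ into multilinear terms. For large $n$, these terms behave like separate Gaussian parameters, and each must be estimated.

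**Expansion.** Let $S=\{e_1,\dots,e_\ell\}$ range over the nonempty edge sets contained in some path, listed from downstream to upstream. Deleting $S$ cuts such a path into $\ell+1$ segments, whose endpoints depend only on $S$. Let $T_i$ be the sum of the Jacobian products over all choices of segment $i$, where an empty segment contributes the identity. Then

$$J(A+H)=J(A)+\sum_SJ_S(H),\qquad J_S(H)=T_0H_{e_1}T_1\cdots H_{e_\ell}T_\ell.$$

The terms $J_S(\Delta)$ are centered and pairwise uncorrelated. Repeated use of $\mathbb E\|P\Delta_eQ\|_F^2=\sigma^2\|P\|_F^2\|Q\|_F^2$ gives

$$\mathcal V(A)=\sum_S\sigma^{2|S|}\prod_{i=0}^{|S|}\|T_i\|_F^2.\tag{2}$$

**Part (a).** The matrix $T_0$ has rank at most $k$, the matrix $T_\ell$ has rank at most $\rho$, and the others have rank at most $n$. Hence

$$\prod_i\|T_i\|_F^2\le k\rho\,n^{\ell-1}\Big(\sum_{p\supseteq S}L^{|p|-\ell}\Big)^2.$$

Equality holds for all $S$ when every $A_e$ is $L$ times a rectangular identity. Substitute in (2), expand the square, and sum over nonempty $S\subseteq p\cap p'$ to obtain (a).

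**A central limit theorem.** From now on, compute the $T_i$ at $A^0$. Let $\xi_S(H)=\sqrt n\,J_S(H)$ and $\xi(H)=(\xi_S(H))_S$. If $H$ has independent $\mathcal N(0,1/n)$ entries, the covariance of $\xi_S(H)$ is bounded in $n$ by the preceding estimate. It suffices to prove (b) along subsequences on which each of these covariances has a limit $\Sigma_S$. Along such a subsequence, (2) gives

$$n\mathcal V(A^0)\to\sum_Ss^{|S|}\operatorname{tr}\Sigma_S.\tag{3}$$

**Lemma 1.** *Let $H^1,H^2,H^3$ be fixed linear combinations of independent arrays with i.i.d. $\mathcal N(0,1/n)$ entries. Suppose corresponding entries of $H^a$ and $H^b$ have covariance $c_{ab}/n$. Then $(\xi(H^a))_a$ converges in law to a centered Gaussian vector. The limiting covariance between blocks $(S,a)$ and $(S',b)$ is $\mathbf 1_{S=S'}c_{ab}^{|S|}\Sigma_S$.*

*Proof.* The covariances converge as stated by multilinearity. Order the edges so that upstream edges come first. Write $\xi_S(H^a)=\sqrt n\,T_0H^a_{e_1}U_S^a$, where $U_S^a$ has $\rho$ columns and depends only on edges earlier than $e_1$.

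Any fixed linear functional of the whole vector can be written as $\sum_e\ell_e$, where $\ell_e$ collects the terms with $e_1=e$. Given the earlier edges, $\ell_e$ is centered Gaussian. Its conditional variance $v_e$ is a linear combination of boundedly many entries of the matrices $(U_S^a)^\top U_{S'}^b$, with bounded coefficients.

The gradient of such an entry with respect to an underlying Gaussian matrix is a sum of boundedly many rank-one matrices. Each has norm at most a constant times a product of operator norms of the $H_e^a$. These operator norms have bounded moments. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}(v_e)=O(1/n)$.

Thus $v_e$ converges in probability to $\bar v_e=\lim\operatorname{Var}(\ell_e)$. Conditioning successively from the last edge to the first gives $\mathbb E\exp(i\sum_e\ell_e)\to\exp(-\sum_e\bar v_e/2)$. ∎

**Convergence of posteriors.** Fix $\epsilon>0$ with $3\sqrt\epsilon\le r$. Draw $A=A^0+\sqrt\epsilon H$, where $H$ has i.i.d. $\mathcal N(0,1/n)$ entries. The reports are equivalent to $Z=(Y-A^0)/\sqrt{\epsilon+s}$. With $\lambda=\epsilon/(\epsilon+s)$, we have $H=\sqrt\lambda Z+\sqrt{1-\lambda}Z'$ for an independent copy $Z'$ of $Z$. Let $H'=\sqrt\lambda Z+\sqrt{1-\lambda}Z''$ use another independent copy.

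By Lemma 1, $(\xi(Z),\xi(H),\xi(H'))$ converges in law to a triple $(\zeta,\xi,\xi')$. Here $\xi$ and $\xi'$ are conditionally i.i.d. given $\zeta$, with independent blocks

$$\xi_S\mid\zeta\sim\mathcal N\big(\lambda^{|S|/2}\zeta_S,\ (1-\lambda^{|S|})\Sigma_S\big).$$

Let $\mathsf P$ denote this Gaussian kernel, which preserves bounded continuous functions. For any such function $g$, conditional independence gives

$$\mathbb E\Big(\mathbb E[g(\xi(H))\mid Z]-\mathsf Pg(\xi(Z))\Big)^2=\mathbb E\Big[\big(g(\xi(H))-\mathsf Pg(\xi(Z))\big)\big(g(\xi(H'))-\mathsf Pg(\xi(Z))\big)\Big]\to0.\tag{4}$$

**Reweighting the prior.** The target satisfies $\sqrt n(J(A)-J(A^0))=\theta(\xi(H))$, where $\theta(\xi)=\sum_S\epsilon^{|S|/2}\xi_S$. Let $\mathcal X=\bigoplus_S\operatorname{range}(\Sigma_S)$. If $\mathcal X=\{0\}$, then (b) follows from (3).

Otherwise, let $\pi$ be a smooth, compactly supported probability density on $\mathcal X$. Divide it by the Gaussian density of $\xi$ on $\mathcal X$. Extend the ratio to a continuous, compactly supported function $w\ge0$ on the ambient space. Then $\mathbb Ew(\xi(H))\to1$.

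Let $\mathcal B$ be a closed ball containing $\theta(\operatorname{supp}w)$, and put $g_t(\xi)=w(\xi)\|t-\theta(\xi)\|_F^2$ for $t\in\mathcal B$. Given a rule $\hat J$, let $t(Z)$ be the projection of $\sqrt n(\hat J-J(A^0))$ onto $\mathcal B$. The event $\max_e\|H_e\|\le3$ has probability tending to one, and on it $A$ lies in the neighborhood in (b). Since the $g_t$ are uniformly bounded,

$$\mathbb Ew(\xi(H))\cdot n\sup_A\operatorname{err}(\hat J,A)\ge\mathbb E\,g_{t(Z)}(\xi(H))-o(1)\ge\mathbb E\min_{t\in\mathcal B}\mathsf Pg_t(\xi(Z))-o(1).$$

The second step applies (4) to $w$, to $w\|\theta\|_F^2$, and to the entries of $w\theta$. Both error terms are uniform over rules.

The last expectation converges to $\mathbb E\min_{t\in\mathcal B}\mathsf Pg_t(\zeta)$. This is at least the Bayes risk for estimating $\theta(\xi)$ under the prior $\pi$ from independent observations

$$\lambda^{-|S|/2}\zeta_S\mid\xi\sim\mathcal N\big(\xi_S,\ (\lambda^{-|S|}-1)\Sigma_S\big).$$

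**Parts (b) and (c).** We are now in a finite-dimensional Gaussian location model. If its noise covariance is $C$ and the prior has Fisher information matrix $I_\pi$, the van Trees inequality [7] bounds the Bayes risk for $\langle u,\xi\rangle$ below by $u^\top(C^{-1}+I_\pi)^{-1}u$. Dilating $\pi$ sends $I_\pi$ to zero. Summing over the entries of $\theta$ gives the lower bound

$$\sum_S\epsilon^{|S|}(\lambda^{-|S|}-1)\operatorname{tr}\Sigma_S=\sum_S\big((\epsilon+s)^{|S|}-\epsilon^{|S|}\big)\operatorname{tr}\Sigma_S\ge\sum_Ss^{|S|}\operatorname{tr}\Sigma_S.$$

By (3), this proves (b). For (c), the upper bound is (a). For the lower bound, apply (b) with each $A_e^0$ equal to $L-r$ times a rectangular identity, and let $r\to0$. ∎

## B Information Loss Along a Chain

Let $\operatorname{St}(n,k)$ be the set of $n\times k$ matrices with orthonormal columns. The letter $\Gamma$ denotes a matrix of independent standard Gaussians. For $k\le n-1$, put

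$$q_k=\frac1{1+(n-k)\sigma^2/2}.$$

Let $O_1,\dots,O_d$ be independent Haar orthogonal matrices. Set $P=O_1\cdots O_d$, and let $\mathbb Q$ be the law of $\tilde Y=(O_j+\sigma\Gamma_j)_j$. Suppose $\pi$ has density $\varphi$ with respect to the uniform law on $\operatorname{St}(n,k)$. Reweighting the law of $(O_j)_j$ by $\varphi(P^\top E_k)$ gives a prior under which $P^\top E_k\sim\pi$. Let $\mathbb Q_\pi$ be the resulting law of $\tilde Y$.

**Lemma 2.** $\operatorname{KL}(\mathbb Q_\pi\|\mathbb Q)\le q_k^d\operatorname{KL}(\pi\|\mathrm{unif})$.

We use three known facts. Write $\operatorname{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$.

- Under $\mathcal N(x,tI)$, we have $\operatorname{Ent}(g)\le\frac t2\mathbb E[|\nabla g|^2/g]$ [8].
- Under the uniform law on the unit sphere of $\mathbb R^n$, $n\ge2$, we have $\operatorname{Ent}(g)\le\frac1{2(n-1)}\mathbb E[|\nabla g|^2/g]$ [14; 2, §5.7].
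- Let $\mu_t,\nu_t$ be the convolutions of $\mu,\nu$ with $\mathcal N(0,tI)$, and let $g=d\nu_t/d\mu_t$. If $\operatorname{KL}(\nu\|\mu)<\infty$ and $\mu$ has finite fourth moment, then for $t>0$ we have $\frac d{dt}\operatorname{KL}(\nu_t\|\mu_t)=-\frac12\mathcal I_t$, where $\mathcal I_t=\int|\nabla g|^2/g\,d\mu_t$ [11, Proposition 1.5].

*Proof of Lemma 2.* Assume the right side is finite. For a random $X\in\operatorname{St}(n,k)$, let $\mathsf D(X)$ be its divergence from the uniform law, and let $\mathsf D(X\mid W)$ be the expected divergence of its conditional law. We first prove

$$\mathsf D(OX\mid Y)\le q_k\mathsf D(X),\qquad Y=O+\sigma\Gamma,\tag{5}$$

where $O$ is Haar and $X,O,\Gamma$ are independent. Note that $OX$ is uniform and independent of $X$. In particular, the left side is the mutual information $I(OX;Y)$.

**One column.** Let $k=1$, let $X$ have density $\varphi$, and let $\mu$ be Haar measure. Given $OX=u$, the law of $O$ is $d\nu=\varphi(O^\top u)\,d\mu$. Thus $\operatorname{KL}(\nu\|\mu)=\mathsf D(X)$.

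Let $g=d\nu_t/d\mu_t$. Both $\mu$ and $\nu$ have compact support, so $g$ is smooth and positive, and $\nabla\log g$ is bounded. Both are invariant under left multiplication by orthogonal matrices that fix $u$. The same is therefore true of $g$ and of $\bar g(M)=\mathbb Eg(M+\sqrt t\,\Gamma)$. It follows that $\bar g(O)=h(O^\top u)$ on the orthogonal group, for a function $h$ on the sphere.

Let $x=O^\top u$, and let $y$ be a unit vector orthogonal to $x$. The curve $\theta\mapsto O\exp(\theta(xy^\top-yx^\top))$ has Frobenius speed $\sqrt2$ and moves $x$ with initial velocity $y$. Hence $|\nabla h(x)|^2\le2\|\nabla\bar g(O)\|_F^2$. By Cauchy–Schwarz, $\int\|\nabla\bar g\|_F^2/\bar g\,d\mu\le\mathcal I_t$. The two log-Sobolev inequalities now give

$$\operatorname{KL}(\nu_t\|\mu_t)=\int\operatorname{Ent}_{\mathcal N(O,tI)}(g)\,d\mu(O)+\operatorname{Ent}(h)\le\Big(\frac t2+\frac1{n-1}\Big)\mathcal I_t.$$

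So $(t+\frac2{n-1})\operatorname{KL}(\nu_t\|\mu_t)$ is nonincreasing for $t>0$. Also, $\operatorname{KL}(\nu_t\|\mu_t)\le\mathsf D(X)$ by data processing. Comparing $t=\sigma^2$ with $t\to0$ and averaging over $u$ proves (5) for $k=1$.

**Several columns.** Let $x_i$ and $u_i$ be the columns of $X$ and $OX$. Since $OX$ is independent of $X$,

$$I(OX;Y)=\sum_iI(u_i;Y\mid u_{<i})\le\sum_iI(u_i;Y\mid u_{<i},x_{<i}).$$

Condition on $(u_{<i},x_{<i})$. The restriction of $O$ from $x_{<i}^\perp$ to $u_{<i}^\perp$ is Haar in dimension $n-i+1$. It is independent of $x_i$, whose conditional law depends only on $x_{<i}$. The remaining blocks of $Y$ are known matrices plus independent noise.

The one-column case thus bounds term $i$ by $q_i\le q_k$ times the expected divergence of $x_i$, given $x_{<i}$, from the uniform law on the sphere of $x_{<i}^\perp$. These divergences sum to $\mathsf D(X)$, which proves (5).

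**Several vendors.** Take $X\sim\pi$ independent of everything else. For $j=d,\dots,1$, apply (5) to $O_{j+1}\cdots O_dX$, conditionally on $\tilde Y_{j+1},\dots,\tilde Y_d$. This gives $I(PX;\tilde Y)\le q_k^d\mathsf D(X)$.

Given $PX=E_k$, the law of $\tilde Y$ is $\mathbb Q_\pi$. Conditioning on another value of $PX$ only rotates $\tilde Y_1$, and such a rotation preserves $\mathbb Q$. Hence $I(PX;\tilde Y)=\operatorname{KL}(\mathbb Q_\pi\|\mathbb Q)$. ∎

Transposing and reversing the chain exchanges $k$ and $\rho$. In lower bounds we may therefore assume $k\le\rho$, so that $m=k$ and $N=n/\rho$.

**Lemma 3.** *We have*
$$R^*\ge(1-q_1^d)/N.\tag{6}$$
*If $k\le n-1$, then for every $a\in(0,1)$,*
$$\sqrt{R^*}\ge a\Big(1-3Nq_k^d\frac{a^2}{1-a^2}\Big)_+^{1/2}-\frac{5}{2\sqrt N}.\tag{7}$$

*Proof.* Take $A_1=E_k^\top O_1$ and $A_d=O_dE_\rho$, and take $A_j=O_j$ otherwise. Then $J=E_k^\top PE_\rho$. The reports are submatrices of $\tilde Y$, and we allow the rule to see all of $\tilde Y$.

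**Proof of (6).** Apply Lemma 2 with one column and $\varphi(x)=1+\epsilon x_i$. Then $d\mathbb Q_\pi/d\mathbb Q=1+\epsilon\,\mathbb E[P_{1i}\mid\tilde Y]$, with the expectation under the Haar prior. Comparing terms of order $\epsilon^2$ gives $\mathbb E\big(\mathbb E[P_{1i}\mid\tilde Y]^2\big)\le q_1^d/n$. By symmetry, every entry of $P$ has Bayes risk at least $(1-q_1^d)/n$. Sum over the $k\rho$ entries of $J$ and divide by $k$.

**A prior for (7).** Draw $\Theta$ uniformly from $\operatorname{St}(\rho,k)$, and set

$$Z=aE_\rho\Theta+\sqrt{(1-a^2)/n}\;\Gamma,\qquad X=Z(Z^\top Z)^{-1/2}.$$

Draw $(O_j)_j$ from Haar measure conditioned on $P^\top E_k=X$. The polar factor of $\Gamma$ is uniform, so data processing gives $\mathsf D(X\mid\Theta)\le a^2kn/(2(1-a^2))$. Let $\pi_\Theta$ be the law of $X$ given $\Theta$. Lemma 2 yields

$$I(\Theta;\tilde Y)\le\mathbb E\operatorname{KL}(\mathbb Q_{\pi_\Theta}\|\mathbb Q)\le q_k^d\frac{a^2kn}{2(1-a^2)}.\tag{8}$$

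**The target is close to $a\Theta$.** Comparing singular values gives $\|X-Z\|_F\le\|Z^\top Z-I\|_F$. The linear and quadratic Gaussian terms of $Z^\top Z-I$ are uncorrelated, and their variances give

$$\mathbb E\|Z^\top Z-I\|_F^2=\big(2a^2(1-a^2)+(1-a^2)^2\big)\frac{k(k+1)}n\le\frac{2k^2}n.$$

Since $J^\top=E_\rho^\top X$,

$$\big(\mathbb E\|J^\top-a\Theta\|_F^2\big)^{1/2}\le\sqrt{k\rho/n}+\sqrt{2k^2/n}\le\tfrac52\sqrt{k/N}.\tag{9}$$

**The matrix $\Theta$ is hard to estimate.** Realize a uniform $\Theta$ as the polar factor of a $\rho\times k$ Gaussian matrix $\Gamma'$. Then $\mathbb E[\Gamma'\mid\Theta]=c\,\Theta$, where $c=\mathbb E\varsigma$ and $\varsigma$ is a uniformly chosen singular value of $\Gamma'$. We have $\mathbb E\varsigma^2=\rho$ and $\mathbb E\varsigma^4=\rho(\rho+k+1)\le3\rho^2$. Hölder's inequality gives $c^2\ge(\mathbb E\varsigma^2)^3/\mathbb E\varsigma^4\ge\rho/3$. By Jensen's inequality,

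$$\mathbb Ee^{\langle M,\Theta\rangle}\le\mathbb Ee^{\langle M,\Gamma'\rangle/c}\le e^{3\|M\|_F^2/(2\rho)}.$$

The variational formula for KL divergence then shows that every law $\nu$ on $\operatorname{St}(\rho,k)$ satisfies $\|\mathbb E_\nu\Theta\|_F^2\le\frac6\rho\operatorname{KL}(\nu\|\mathrm{unif})$. Applying this to the posterior and using (8), we obtain

$$\mathbb E\|\Theta-\mathbb E[\Theta\mid\tilde Y]\|_F^2\ge k\Big(1-3Nq_k^d\frac{a^2}{1-a^2}\Big).$$

Together with (9) and the triangle inequality in $L^2$, this proves (7). ∎

## C Proof of Theorem 2

**Upper bound.** The chain rule is unbiased, so its multiple $cJ(Y)$ has error $(1-c)^2\|J(A)\|_F^2+c^2\mathcal V(A)$. Rectangular identities maximize both terms. By Theorem 1(a), the worst-case normalized error is $(1-c)^2+c^2v$, where $v=((1+s)^d-1)/N$. Its minimum is $v/(1+v)=\Phi(1+s)$, attained at $c=1/(1+v)$.

**Lower bound for $N=1$.** The function $t\mapsto1-(1+t)^{-d}$ is concave and vanishes at zero. Evaluate it at $t=\frac{n-1}{2n}s$ and use (6).

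**General lower bound.** Let $b=(1+s/2)^d$. By (6) and the same concavity,

$$R^*\ge\frac{b-1}{2bN}=\Phi(1+s/2)\frac{N+b-1}{2bN}\ge\frac{\Phi(1+s/2)}{2\min(N,b)}.$$

This suffices if $\min(N,b)\le700$, so suppose otherwise. Whenever $N>1$, we have $k/n\le1/N<1$, and Bernoulli's inequality gives

$$q_k^{-d}\ge b^{1-1/N}.\tag{10}$$

Hence $M=\min(N,q_k^{-d})$ satisfies $M\ge\min(N,b)N^{-1/N}\ge\frac12\min(N,b)>350$.

Put $U=q_k^{-d}/N$ and take $a^2=U/(6+U)$ in (7). Then

$$\sqrt{R^*}\ge\sqrt{\frac U{12+2U}}-\frac5{2\sqrt N}\ge\sqrt{\frac M{14N}}-\frac5{2\sqrt N}\ge\frac12\sqrt{\frac M{14N}}.$$

Thus $R^*\ge\min(1,b/N)/112\ge\Phi(1+s/2)/112$. ∎

## D Proof of Theorem 3

We bound the variance of one transformed report, propagate that bound along the chain, and then control the bias.

**One report.** Let $Y=A+W$ be $n\times n$, with $\|A\|\le1$ and noise $W$. Expanding gives $F_z(Y)=B_z(A)+Q_1-zQ_2-zQ_3$, where

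$$\begin{aligned}
B_z(A)&=A+zA(I-A^\top A),\\
Q_1&=(1+z)W-z(WA^\top A+AW^\top A+AA^\top W),\\
Q_2&=WW^\top A+WA^\top W+AW^\top W-(2n+1)\sigma^2A,\\
Q_3&=WW^\top W-(2n+1)\sigma^2W.
\end{aligned}$$

The subtracted terms are exactly the Gaussian pair contractions. So the entries of $Q_j$ are Wick polynomials of degree $j$, and $\mathbb EF_z(Y)=B_z(A)$. Wick polynomials of different degrees are uncorrelated, and one of degree $j$ with coefficient tensor $C$ has variance at most $j!\,\sigma^{2j}\|C\|_F^2$ [9, Chapter 3].

Fix $z\in[0,z_s]$, and abbreviate $F=F_z(Y)$ and $B=B_z(A)$. Put $D=I-AA^\top$ and $D'=I-A^\top A$. For $x\in[0,1]$, we have $(1-x)(1+zx)^2\le1-(1-2z)x$. Therefore

$$BB^\top\preceq I-(1-2z)D,\qquad B^\top B\preceq I-(1-2z)D'.\tag{11}$$

Define $c_0=s(1-z)$, $c_1=2sz(1-z)$ and $c_2=5sz^2$. Since $z\le z_s\le1/(2+6s)$,

$$c_1\le c_0,\qquad3c_1+c_2\le6sz\le1-2z,\qquad c_0+2c_1+c_2\le3s.\tag{12}$$

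**Lemma 4.** *For unit vectors $u,v$, put $\delta_u=u^\top Du$ and $\delta_v=v^\top D'v$. Then*
$$n\operatorname{Var}(u^\top Fv)\le c_0+c_1(\delta_u+\delta_v)+c_2\delta_u\delta_v.$$

*Proof.* By orthogonal invariance, take $A=\operatorname{diag}(a_i)$, and set $x_i=1-a_i^2$. Then $(Q_1)_{ij}=\alpha_{ij}W_{ij}-\beta_{ij}W_{ji}$, where $\alpha_{ij}=1-z+z(x_i+x_j)$ and $\beta_{ij}=za_ia_j$. Thus

$$\sigma^{-2}\operatorname{Var}(u^\top Q_1v)=\sum_{i,j}(\alpha_{ij}^2+\beta_{ij}^2)u_i^2v_j^2-2\sum_{i,j}\alpha_{ij}\beta_{ij}u_iv_iu_jv_j.$$

For the first sum, $x_i^2\le x_i$ gives

$$\alpha_{ij}^2+\beta_{ij}^2\le1-2z+2z^2+2z(1-z)(x_i+x_j)+3z^2x_ix_j.$$

For the second, put $p=\sum_ia_iu_iv_i$ and $p'=\sum_ix_ia_iu_iv_i$. Its contribution is

$$-2z\big((1-z)p^2+2zpp'\big)\le\frac{2z^3}{1-z}p'^2\le2z^2\delta_u\delta_v,$$

by completing the square and applying Cauchy–Schwarz. Hence

$$n\operatorname{Var}(u^\top Q_1v)\le s(1-2z+2z^2)+c_1(\delta_u+\delta_v)+c_2\delta_u\delta_v.\tag{13}$$

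Each of the three quadratic terms in $u^\top Q_2v$ has a coefficient tensor of norm at most $\sqrt n$. So $\operatorname{Var}(u^\top Q_2v)\le18n\sigma^4$. The tensor of $u^\top Q_3v$ has norm $n$, so its variance is at most $6n^2\sigma^6$. Adding these contributions changes the constant term in (13) to $s(1-2z+z^2/z_s)\le c_0$. ∎

**A potential for the covariance.** Let $\tau=\frac1n\operatorname{tr}$. For $M\succeq0$, define

$$\mathcal K(M)=\mathbb E[(F-B)^\top M(F-B)],\qquad\mathcal T(M)=B^\top MB+\mathcal K(M),\qquad\Psi(M)=\|M\|+\tau(M).$$

Lemma 4 allows extra variance in directions that $A$ contracts, while (11) shows that $B$ damps those directions. The potential $\Psi$ lets the second effect offset the first.

**Lemma 5.** *For $M\succeq0$, we have $\Psi(\mathcal T(M))\le(1+c_0)\Psi(M)$ and $\Psi(\mathcal K(M))\le6s\,\tau(M)$.*

*Proof.* Write $\alpha=\|M\|$, $t=\tau(M)$ and $h=\tau(DM)$, so that $0\le h\le t\le\alpha$. Applying Lemma 4 to the eigenvectors of $M$ gives

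$$\mathcal K(M)\preceq(c_0t+c_1h)I+(c_1t+c_2h)D'.$$

With (12), this proves the second claim.

For the first, note that $c_1t+c_2h\le(1-2z)\alpha$. So (11) gives

$$\|\mathcal T(M)\|\le\alpha+c_0t+c_1h.$$

Next, $\tau\big((\alpha I-M)(I-D)\big)\ge0$ implies $t\,\tau(D')\le\alpha\,\tau(D)\le\alpha-t+h$. Using also (11) and $\tau(D')\le1$, we get

$$\tau(\mathcal T(M))\le t-(1-2z)h+c_0t+c_1h+c_1(\alpha-t+h)+c_2h.$$

Adding the two bounds and using (12),

$$\Psi(\mathcal T(M))\le\alpha+t+2c_0t+c_1(\alpha-t)+\big(3c_1+c_2-(1-2z)\big)h\le(1+c_0)(\alpha+t).\qquad∎$$

**Variance along the chain.** Let $P_j=E_k^\top F_z(Y_1)\cdots F_z(Y_j)$, with mean $\bar P_j$. Put $M_j=\mathbb E[(P_j-\bar P_j)^\top(P_j-\bar P_j)]$, so $M_0=0$. Let $\mathcal T_j$ and $\mathcal K_j$ be the maps above for $A_j$. Independence gives

$$M_j=\mathcal T_j(M_{j-1})+\mathcal K_j(\bar P_{j-1}^\top\bar P_{j-1}).$$

By (11), $\|\bar P_{j-1}\|_F^2\le k$. Lemma 5 therefore gives $\Psi(M_j)\le(1+c_0)\Psi(M_{j-1})+6sk/n$. Since $c_0\ge s/2$,

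$$\mathbb E\|(P_d-\bar P_d)E_\rho\|_F^2\le\rho\|M_d\|\le\frac{12k\rho}n\big((1+c_0)^d-1\big).\tag{14}$$

Here $k\rho/n=m/N$. At each $z=w_iz_s$, we have $1+c_0\le\kappa_\eta$.

**Bias.** Consider the matrix polynomial

$$g(w)=E_k^\top B_{wz_s}(A_1)\cdots B_{wz_s}(A_d)E_\rho.$$

Then $g(0)=J(A)$ and $\mathbb E\hat J_{K,\eta}=\sum_i\gamma_ig(w_i)$. For complex $z$ with $|z|\le1/2$, each squared singular value of $B_z(A)$ has the form $(1-x)|1+zx|^2$ with $x\in[0,1]$. This is at most $(1-x)(1+x/2)^2\le1$. Hence $\|g(w)\|\le1$ on the closed unit disc, at every depth.

Let $\mathcal B(w)=\prod_i\frac{w-w_i}{1-w_iw}$, which has modulus one on the unit circle. Direct calculation gives $\gamma_i=-\mathcal B(0)/(w_i\mathcal B'(w_i))$. By the residue theorem,

$$g(0)-\sum_i\gamma_ig(w_i)=\frac1{2\pi i}\oint_{|w|=1}\frac{\mathcal B(0)}{w\,\mathcal B(w)}\,g(w)\,dw.$$

So the bias has operator norm at most $\prod_iw_i\le(1-\eta)^K$. Its squared Frobenius norm is at most $m(1-\eta)^{2K}$.

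**Size of the weights.** Since $|w_i-w_j|=\eta|i-j|/K$,

$$\sum_i|\gamma_i|\le\sum_{i=1}^K\frac{(K/\eta)^{K-1}}{(i-1)!\,(K-i)!}=\frac{(2K/\eta)^{K-1}}{(K-1)!}\le(2e/\eta)^K.$$

By (14) and the triangle inequality in $L^2$, the total variance of $\hat J_{K,\eta}$ is at most $12m(2e/\eta)^{2K}(\kappa_\eta^d-1)/N$. Adding the squared bias proves the theorem. ∎

## E Proof of Theorem 4

**Part (a).** Take $\eta=\varepsilon/2$. Since $z_s\le1/2$, we have $\kappa_\eta-1\le(1+\varepsilon)(\kappa-1)$, and so $\kappa_\eta\le\kappa^{1+\varepsilon}$. Therefore $\kappa_\eta^d/N\le N^{-\varepsilon^2}$. Choose

$$K=\Big\lfloor\frac{\varepsilon^2\log N}{4\log(2e/\eta)}\Big\rfloor,$$

and output zero if $K=0$. The two terms in Theorem 3 are at most $eN^{-c}$ and $12N^{-\varepsilon^2/2}$. Since $c\le\varepsilon^2/2$, their sum is at most $15N^{-c}$.

**Part (b).** By (10), $Nq_k^d\le N^{1-(1+\varepsilon)(1-1/N)}\to0$. Thus (7) gives $\liminf\sqrt{R^*}\ge a$ for every $a<1$. Also, $R^*\le1$.

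**Part (c).** In this range, $((1+s)^d-1)/N\to\infty$. Apply Theorems 1(a) and 2.

The final assertion follows because both $\log\kappa$ and $\log(1+s/2)$ equal $s/2+O(s^2)$ as $s\to0$. ∎

## F Additional Results for Section 5

**Proposition 1.** *Suppose the noise entries are independent, with vanishing first and third moments, variance $\sigma^2$, and sixth moment at most $\mu\sigma^6$. Then there is $s_0(\mu,\eta)>0$ such that Theorem 3 holds for all $s\le s_0(\mu,\eta)$.*

*Proof.* Assume $s\le1$. Assume also $\mu\ge15$, so that the Gaussian padding meets the hypotheses. Appendix D uses Gaussianity only for $\mathbb EF=B$ and Lemma 4. The first depends only on moments up to order three. Inequality (13) depends only on the noise covariance, so it also continues to hold.

The quadratic form $u^\top Q_2v$ has variance $O_\mu(n\sigma^4)$. For the cubic term, write

$$(Q_3)_{ij}=\sum_{l\ne i,\,r\ne j}W_{ir}W_{lr}W_{lj}+W_{ij}\sum_{r\ne j}(W_{ir}^2-\sigma^2)+W_{ij}\sum_{l\ne i}(W_{lj}^2-\sigma^2)+(W_{ij}^3-3\sigma^2W_{ij}).$$

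Every summand is a product of centered functions of distinct entries and has variance $O_\mu(\sigma^6)$. Two summands are uncorrelated unless they involve the same set of entries, and each set occurs at most six times. The squared coefficients in $u^\top Q_3v$ sum to $n^2$, so its variance is $O_\mu(n^2\sigma^6)$.

The right side of (13) is at most $3s$. By Cauchy–Schwarz, $n\operatorname{Var}(u^\top Fv)$ exceeds it by at most $O_\mu(s^{3/2})$. The bound in Lemma 4 exceeds it by $sz(1-2z)$, which is at least $s\eta(1-2\eta)/26$ at each $z=w_iz_s$. Lemma 4 therefore holds at these points once $s$ is small enough. ∎
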